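\documentclass[a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lnn}{\ell^2(\mathbb{N})}
\newcommand{\GG}{\mathcal{G}_\sigma(k,d,B)}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\Lip}{Lip}

\title[Sharp sampling rates for smooth generative sensing]{Sharp sampling rates for infinite dimensional generative sensing with smooth, norm-bounded networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Angella, Pastore and Santacesaria proved recovery guarantees for ReLU generative priors in Hilbert spaces and left open their extension to GeLU and SiLU. We find the optimal sampling rate for these activations when the weights are bounded and the widths are arbitrary. Consider generators on $[-1,1]^k$ with $d$ hidden layers, rows of $\ell^1$ norm at most $B\ge4$, a normalized output layer, and squared local coherences summing to at most $K$. For an accuracy $\tau\le1/e$, put $\Lambda=d\log B+\log\log(1/\tau)$. If $k\ge2$, $K\ge Ck$ and $\Lambda\ge C\log K$, then the worst-case number of nonadaptive samples needed to recover every signal in the range is of order $Kk\Lambda$. The lower bound holds for noiseless data, every sampling set and every decoder. Coherence based sampling attains it, with stability under noise. The optimal error thus decays doubly exponentially in the number of samples, whereas for ReLU networks under the same constraints it decays only exponentially.
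\end{abstract}

\maketitle

\section{Introduction}
A generative prior models an unknown signal as a point in the range of a neural network $G$ with few inputs \cite{Bora}. In many inverse problems the signal is a function, and the data are some of its coefficients in a fixed orthonormal basis. One must then decide which coefficients to measure, and how many.

Angella, Pastore and Santacesaria \cite{APS}, building on \cite{Berk22,Berk23}, answer this question for ReLU generators with values in $\lnn$. Let $\alpha$ be the sequence of local coherences, $k$ the latent dimension, $d$ the depth and $k_d$ the largest width. They show that order
\begin{equation}\label{eq:aps}
\|\alpha\|^2\,kd\log(2ek_d/k)
\end{equation}
samples, drawn with probabilities proportional to $\alpha_j^2$, recover all signals in the range. The proof counts linear pieces, so it needs finite widths and a piecewise linear activation. The first open problem in \cite[Section 5]{APS} is to extend the theory to GeLU and SiLU.

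We determine how far such an extension can go when the network is constrained by the size of its weights instead of its widths. Our networks have real weights and biases, latent domain $[-1,1]^k$, rows of $\ell^1$ norm at most $B\ge4$, and a normalized output layer. After rescaling, this includes every finite real feedforward network on the cube. Let $\tau\le1/e$ be the target accuracy, suppose $\|\alpha\|^2\le K$, and put $\Lambda=d\log B+\log\log(1/\tau)$. Our contributions are the following.
\begin{itemize}
\item For $k\ge2$, $K\ge Ck$ and $\Lambda\ge C\log K$, we construct GeLU and SiLU generators for which no fixed set of $cKk\Lambda$ noiseless samples determines all signals in the range to accuracy $\tau$. In particular, no number of samples depending only on $K,k,d,B$ gives exact recovery.
\item We prove that order $Kk(\Lambda+\log K)$ coherence based samples give stable recovery up to an additive error $\tau$, even with infinitely many neurons. In the regime above, the two bounds match up to an absolute constant.
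\item We show that adaptivity does not remove the factor $\Lambda$. If $\Lambda\ge C\log(2k)$, there is a generator with $\|\alpha\|^2\le36k$ that requires order $k\Lambda$ adaptive samples, even for a single random signal.
\item For distributions that satisfy only a balancing property with constant $\theta$, we show that the coherence parameter must be multiplied by $(1-\theta^2)^{-1}$, in the same regime, and that this suffices.
\end{itemize}
All these statements hold for ReLU with $\log(1/\tau)$ in place of $\log\log(1/\tau)$, and we prove the two cases together. The widths of our examples grow with $\Lambda$. They therefore do not decide whether \eqref{eq:aps} gives exact recovery for smooth networks of a prescribed width.

\subsection{Related work}
\textit{Coherence based sampling.}
Local coherence for generative priors comes from \cite{Berk22,Berk23}. We use its version for arbitrary difference sets, the generalized Christoffel function of \cite{ACD}. The closest earlier guarantee that covers smooth hidden layers is due to DeLise and Dexter \cite[Theorem 3.6]{DD}. For $L$-Lipschitz generators on the unit ball, in finite ambient dimension, it requires order $Kk\log(1+L/(\tau\sqrt{p_{\min}}))$ samples, where $p_{\min}$ is the least sampling probability. For our smooth networks we replace $\log(1/\tau)$ by $\log\log(1/\tau)$, remove $p_{\min}$, and prove that the resulting rate is optimal.

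\textit{Smooth activations.}
For Gaussian measurements, the Lipschitz bound of \cite{Bora} also costs $k\log(1/\tau)$. Gajjar and Musco \cite{GM} treat an entrywise nonlinearity applied to a subspace. Scott, Plan and Y{\i}lmaz \cite{SPY} obtain exact recovery from Gaussian measurements for piecewise linear hidden layers and a sigmoid output. Their bound is doubly logarithmic in a saturation level, and they leave smooth hidden activations open.

\textit{Lower bounds.}
The lower bounds of \cite{KKP,LS} concern general linear measurements with noise or model error, and contain no coherence factor. Berk et al.\ \cite{Berk22,Berk23} ask whether the quadratic dependence on $k$ in their ReLU bounds is necessary. For the class studied here it is, as one sees by taking $K$ proportional to $k$.

\textit{Tools.}
Our main example uses the fact that random formulas are unsatisfiable although their small subformulas are satisfiable, as in Chv\'atal and Szemer\'edi \cite{CS}. Extracting monomials from an activation by finite differences is classical \cite{Mhaskar}. The idea of bounding the complexity of an analytic map through Taylor polynomials of logarithmic degree appears in work of Yomdin \cite{Yomdin}.

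\subsection{Structure of the paper}
Section~\ref{sec:setup} defines the networks and states the lower bounds and the recovery guarantees. Section~\ref{sec:proofs} gives the proofs. Section~\ref{sec:conc} discusses what remains open.

\section{Setup and Main Results}\label{sec:setup}
Fix a unitary operator $F$ on $\lnn$. We write $\|\cdot\|$ for the $\ell^2$ norm and regard finite vectors as elements of $\lnn$ by appending zeros. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The activation $\sigma$ is one of
\[
\mathrm{GeLU}(u)=u\Phi(u),\qquad \mathrm{SiLU}(u)=\frac{u}{1+e^{-u}},\qquad \mathrm{ReLU}(u)=u_+,
\]
where $\Phi$ is the standard normal distribution function. We call the first two \emph{smooth}. All three satisfy
\begin{equation}\label{eq:id}
\sigma(u)-\sigma(-u)=u,\qquad |\sigma(u)|\le|u|\qquad(u\in\R).
\end{equation}

\begin{definition}[Norm-bounded generator]
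Let $k,d\ge1$ and $B\ge4$. The class $\GG$ consists of the maps $G\colon[-1,1]^k\to\lnn$ given by
\[
y^{(0)}=z,\qquad y^{(i)}=\sigma\big(W^{(i)}y^{(i-1)}+\beta^{(i)}\big)\quad(1\le i\le d),\qquad G(z)=\sum_l y^{(d)}_l\,w_l .
\]
Each hidden layer has finitely or countably many neurons. The entries of $W^{(i)}$ and $\beta^{(i)}$ are real, $w_l\in\lnn$, and
\[
\sum_j|W^{(i)}_{lj}|+|\beta^{(i)}_l|\le B\quad\text{for all }i,l,\qquad\qquad \sum_l\|w_l\|\le1 .
\]
\end{definition}

The last condition fixes the scale on which errors are measured. Throughout, $0<\tau\le1/e$ and
\[
\Lambda=\begin{cases} d\log B+\log\log(1/\tau)&\text{if $\sigma$ is smooth},\\ d\log B+\log(1/\tau)&\text{if $\sigma$ is ReLU}.\end{cases}
\]

\subsection{Local Coherence and Sampling}
Let $R(G)$ be the range of $G$ and $\TT=R(G)-R(G)$.

\begin{definition}
The local coherences of $G$ are
\[
\alpha_j=\sup_{h\in\TT\setminus\{0\}}\frac{|(Fh)_j|}{\|h\|},\qquad j\in\N,
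\]
with $\alpha=0$ if $G$ is constant. For $K\ge1$, a probability distribution $p$ on $\N$ is $K$-admissible if $\alpha_j^2\le Kp_j$ for all $j$.
\end{definition}

In \cite{APS} the supremum runs over the spans of the convex cones that make up $\TT$. A smooth generator has no such decomposition in general, so we use $\TT$ itself. Our $K$ plays the role of their $\mu_\TT(F,p)^2$. If $0<\|\alpha\|^2\le K$, then $p_j^*=\alpha_j^2/\|\alpha\|^2$ is $K$-admissible.

Given independent indices $j_1,\dots,j_m$ with law $p$, the sampled and weighted measurements of $x$ are
\[
SDFx=\big((Fx)_{j_i}/\sqrt{p_{j_i}}\big)_{i=1}^m .
\]

\subsection{Lower Bounds}
Our main result gives a single generator that defeats every small sampling set.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $K\ge Ck$ and $\Lambda\ge C\log K$. There is $G\in\GG$, with finitely many neurons and $\|\alpha\|^2\le K$, that has the following property. For every $\Omega\subset\N$ with
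\[
|\Omega|\le cKk\Lambda
\]
there are $x,x'\in R(G)$ such that $(Fx)_j=(Fx')_j$ for all $j\in\Omega$ and $\|x-x'\|\ge4\tau$.
\end{theorem}

The theorem applies to every realization of every sampling distribution. Any decoder errs by at least $2\tau$ on one of $x,x'$.

\begin{remark}
The condition $K\ge Ck$ is mild. Suppose the derivative of $G$ has real rank $k$ at some interior point, and let $v_1,\dots,v_k$ be a basis of its image that is orthonormal over $\R$. Tangent vectors are limits of rescaled elements of $\TT$. Treating real and imaginary parts separately gives $\sum_i|(Fv_i)_j|^2\le2\alpha_j^2$, and so $\|\alpha\|^2\ge k/2$.
\end{remark}

Like \cite[Theorem 2.3]{APS}, Theorem~\ref{thm:lower} concerns one sampling set that must serve all signals. The factor $k\Lambda$ persists without this requirement.

\begin{theorem}\label{thm:adaptive}
Let $\Lambda\ge C\log(2k)$. There are $G\in\GG$ with $\|\alpha\|^2\le36k$ and a finite set $\mathcal X\subset R(G)$ such that the following holds. If $x$ is uniform on $\mathcal X$, any randomized algorithm that reads $m$ adaptively chosen entries of $Fx$ recovers $x$ to accuracy $\tau$ with probability at most $2^{m-ck\Lambda}$.
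\end{theorem}

\subsection{Recovery Guarantees}
The sampling scheme and the decoder of \cite{APS} attain the rate of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $G\in\GG$, let $p$ be $K$-admissible, let $\varepsilon\in(0,1)$, and suppose that
\begin{equation}\label{eq:m}
m\ge CK\big[k(\Lambda+\log K)+\log(1/\varepsilon)\big].
\end{equation}
Then, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:rip}
\frac1{\sqrt m}\|SDFh\|\ge\frac12\|h\|\qquad\text{for all }h\in\TT\text{ with }\|h\|\ge\tau .
\end{equation}
On this event, let $x_0\in\lnn$, $\eta\in\mathbb C^m$ and $\bar x\in R(G)$ be arbitrary, and put $b=SDFx_0+\eta$ and $x^\perp=x_0-\bar x$. Every $\hat x\in R(G)$ with $\|SDF\hat x-b\|\le\inf_{x\in R(G)}\|SDFx-b\|+\hat\varepsilon$ satisfies
\begin{equation}\label{eq:rec}
\|\hat x-x_0\|\le\|x^\perp\|+\frac2{\sqrt m}\Big[2\|SDFx^\perp\|+2\|\eta\|+\hat\varepsilon\Big]+\tau .
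\end{equation}
\end{theorem}

To combine the two bounds, define the minimax error
\[
e_m=\sup_{\substack{G\in\GG\\ \|\alpha\|^2\le K}}\ \inf_{|\Omega|\le m}\ \inf_{\mathcal R}\ \sup_{x\in R(G)}\big\|\mathcal R\big(((Fx)_j)_{j\in\Omega}\big)-x\big\| .
\]
Here $\mathcal R$ is an arbitrary map into $\lnn$, and both $\Omega$ and $\mathcal R$ may depend on $G$.

\begin{corollary}\label{cor:sharp}
Let $k\ge2$ and $K\ge Ck$. If $\Lambda\ge C\log K$, then
\[
cKk\Lambda\le\min\{m:e_m\le\tau\}\le CKk\Lambda .
\]
Moreover, for all $m\ge CKk(d\log B+\log K)$,
\begin{align*}
\exp\big(-e^{Cm/(Kk)}\big)&\le e_m\le\exp\big(-e^{cm/(Kk)}\big)&&\text{for GeLU and SiLU},\\
e^{-Cm/(Kk)}&\le e_m\le e^{-cm/(Kk)}&&\text{for ReLU}.
\end{align*}
\end{corollary}

\subsubsection{The Balancing Property}
Following \cite{APS}, we also allow $p$ to omit indices of positive coherence. Let $\hat I$ be the coordinate projection onto the support of $p$. For $\mu\ge1$ and $\theta\in(0,1)$, we call $p$ \emph{$(\mu,\theta)$-balanced} if $\alpha_j^2\le\mu^2p_j$ whenever $p_j>0$, and
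\[
\|(I-\hat I)Fh\|\le\theta\|h\|\qquad\text{for all }h\in\TT .
\]

\begin{corollary}\label{cor:bal}
Put $K=\mu^2/(1-\theta^2)$. If $G\in\GG$, $p$ is $(\mu,\theta)$-balanced and \eqref{eq:m} holds, then with probability at least $1-\varepsilon$ the bound \eqref{eq:rec} holds with $2/\sqrt{(1-\theta^2)m}$ in place of $2/\sqrt m$.

Conversely, if $k,K,\Lambda$ satisfy the hypotheses of Theorem~\ref{thm:lower}, then some $G\in\GG$ has a $(\mu,\theta)$-balanced distribution and, for every $\Omega$ with $|\Omega|\le cKk\Lambda$, a pair $x,x'$ as in that theorem.
\end{corollary}

\begin{remark}
The number of samples in \cite[Corollary 2.4]{APS} does not involve $\theta$, but a dependence on $\theta$ is needed there too. Take $F=I$, $h=(0,\sqrt{1-\theta^2},\theta)$, $G(z)=(z_1)_+h$ and $p=(\theta^2,1-\theta^2,0,\dots)$. Then $\mu=1$ and the balancing constant is $\theta$, in their sense and in ours. With probability $\theta^{2m}$, the signals $h$ and $0$ have the same samples.
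\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Interpolation by bounded networks}
The lower bounds need exact values on a grid, so that samples coincide. They also need a small Lipschitz error, so that coherence is preserved. The next lemma provides both.

For real functions on $[-1,1]$, write $\|g\|_{C^2}=\max(\|g\|_\infty,\|g'\|_\infty,\|g''\|_\infty)$ and $\|g\|_*=\|g\|_\infty+\Lip(g)$. Put $L=(B/2)^d\ge B^{d/2}$. A \emph{$\sigma$-sum} is a finite real sum $\sum_lc_l\sigma(a_lu+b_l)$ with $|a_l|+|b_l|\le L$. Its \emph{cost} is $\sum_l|c_l|$.

\begin{lemma}\label{lem:interp}
There is an absolute constant $C_1$ with the following property. Let $N\ge2$ be an integer with $\Lambda\ge C_1\log N$. For every $g$ with $\|g\|_{C^2}\le N$ there is a $\sigma$-sum $\tilde g$ of cost at most $1/(N\tau)$ such that
\[
\tilde g=g\ \text{ on }N^{-1}\Z\cap[-1,1],\qquad \Lip(\tilde g-g)\le1/N .
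\]
\end{lemma}

\begin{proof}
Let $X=N^{C_0}$. The absolute constant $C_0\ge1$ is fixed in Step 2, and $C_1$ is then taken large in terms of $C_0$.

\smallskip
\emph{Step 1: approximation.} We claim that every $g$ with $\|g\|_{C^2}\le X$ is within $1/X$, in $\|\cdot\|_*$, of a $\sigma$-sum of cost at most $1/(2N\tau)$. Put $\lambda=L/2$ and $\sigma_\lambda(u)=\sigma(\lambda u)/\lambda$. There are three cases.

\smallskip
\emph{(a) $\sigma$ is ReLU.} The piecewise linear interpolants of $g$ on uniform grids $(u_i)$ converge to $g$ in $\|\cdot\|_*$. Each is a combination of $\sigma_\lambda(1)$, $\sigma_\lambda(u+1)$ and the $\sigma_\lambda(u-u_i)$, with coefficients of absolute sum at most $4X$. Its cost is at most $8X/L$. This suffices because $L/\tau\ge e^{\Lambda/2}\ge N^{C_1/2}$.

\smallskip
\emph{(b) $\sigma$ is smooth and $d\log B\ge\Lambda/2$.} Now $L\ge N^{C_1/4}$. Write
\[
g(u)=g(-1)+g'(-1)(u+1)+\int_{-1}^1g''(v)(u-v)_+\,dv .
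\]
By \eqref{eq:id}, each of $1$ and $u+1$ is a difference of two values of $\sigma_\lambda$. In the integral, replace $(u-v)_+$ by $\sigma_\lambda(u-v)$. The function $\sigma(u)-u_+$ is bounded and has an integrable derivative, so the error in $\|\cdot\|_*$ is at most $CX/\lambda\le1/(2X)$. Riemann sums of the new integral converge in $C^1$. A fine one gives the claim, with cost at most $12X/L\le1/(2N)$.

\smallskip
\emph{(c) $\sigma$ is smooth and $d\log B<\Lambda/2$.} Now $1/\tau\ge\exp(N^{C_1/2})$. Put $v=(u+2)/3\in[1/3,1]$ and write $g(u)=\psi(v^2)$. The $C^2$ norm of $\psi$ on $[1/9,1]$ is at most $CX$. Extend $\psi'$ continuously to $[0,1]$, constant on $[0,1/9]$. Its Bernstein polynomial of degree $n$ has uniform error at most $CX/\sqrt n$, and monomial coefficients of absolute sum at most $CX3^n$. Take $n=\lceil CX^4\rceil$ and integrate. This gives
\[
\Big\|g-\sum_{j=0}^{n+1}\gamma_jv^{2j}\Big\|_*\le\frac1{2X},\qquad\sum_j|\gamma_j|\le CX3^n .
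\]

The constant term is a multiple of $1=\sigma(1)-\sigma(-1)$. For even $l$ with $2\le l\le2n+2$, and $0<\delta\le1/l$, the integral formula for finite differences reads
\begin{equation}\label{eq:fd}
\frac1{\delta^l\sigma^{(l)}(0)}\sum_{i=0}^l(-1)^{l-i}\binom li\sigma(i\delta v)
=v^l\int_{[0,1]^l}\frac{\sigma^{(l)}\big(\delta v(t_1+\dots+t_l)\big)}{\sigma^{(l)}(0)}\,dt .
\end{equation}
Here $|\sigma^{(l)}(0)|\ge1/2$. Indeed, for GeLU this number is $l\,(l-3)!!/\sqrt{2\pi}$. For SiLU it is $(2^l-1)$ times the absolute value of the $l$th Bernoulli number, which is half an odd integer (a Genocchi number, up to sign).

Since $i\delta\le1\le L$, the left side of \eqref{eq:fd} is a $\sigma$-sum in $u$ of cost at most $2(2/\delta)^l$. Both activations are holomorphic on $|\operatorname{Im}u|<\pi$, so Cauchy's estimate gives $|\sigma^{(l+1)}|\le C(l+1)!$ on $[0,1]$. Hence the right side is within $C\delta l^2(l+1)!$ of $v^l$ in $\|\cdot\|_*$. With $\delta=e^{-Cn^2}$, substituting \eqref{eq:fd} for all the monomials adds an error of at most $1/(2X)$. The total cost is at most $e^{Cn^3}\le e^{CX^{12}}\le1/(2N\tau)$.

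\smallskip
\emph{Step 2: interpolation.} For $|i|\le N$, choose bump functions $\chi_i$ that equal $1$ at $i/N$, vanish at the other grid points, and satisfy $\|\chi_i\|_{C^2}\le CN^2\le X$. Let $g^\circ$ and $\chi_i^\circ$ be the approximations of $g$ and $\chi_i$ from Step 1. For $C_0$ large, the matrix $(\chi_i^\circ(j/N))_{j,i}$ is within $(2N+1)/X\le1/2$ of the identity in the $\ell^\infty$ operator norm. Thus there are coefficients $|\zeta_i|\le2/X$ for which
\[
\tilde g=g^\circ+\sum_i\zeta_i\chi_i^\circ
\]
agrees with $g$ on the grid. Since $\sum_i|\zeta_i|\le1$, its cost is at most $1/(N\tau)$. Finally, $\Lip(\tilde g-g)\le CN^3/X\le1/N$ for $C_0$ large.
\end{proof}

\begin{lemma}\label{lem:net}
Let $H$ be a map on $[-1,1]^k$ with finitely many coordinates, each a finite sum
\[
H_j(z)=\sum_\iota\gamma_{j\iota}\,\tilde g_{j\iota}(\langle v_{j\iota},z\rangle).
\]
Suppose that $\|v_{j\iota}\|_1\le1$, that $\sum_{j,\iota}|\gamma_{j\iota}|\le N$, and that each $\tilde g_{j\iota}$ is a $\sigma$-sum of cost at most $1/(N\tau)$. Then $\tau F^*H$ belongs to $\GG$ and has finitely many neurons.
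\end{lemma}

\begin{proof}
Expanding the $\sigma$-sums gives $\tau F^*H(z)=\sum_l\sigma(\langle A_l,(z,1)\rangle)w_l$, with $\|A_l\|_1\le L$ and $\sum_l\|w_l\|\le1$. This settles $d=1$.

For $d\ge2$, let layer $i<d$ consist of the pairs $\sigma(\pm(B/2)^i\zeta)$, where $\zeta$ runs over the coordinates of $(z,1)$. By \eqref{eq:id}, the difference of such a pair is $(B/2)^i\zeta$. Each of these layers is therefore obtained from the previous one with rows of norm at most $B$. Layer $d$ forms $\langle A_l,(z,1)\rangle$ with a row of norm at most $2L/(B/2)^{d-1}=B$.
\end{proof}

\subsection{Lower bounds}
We need a family of sets of constant density that no small set meets in every member. The next lemma is a standard property of random formulas (cf.\ \cite{CS}).

\begin{lemma}\label{lem:sat}
Let $n\ge5$ and $M=128n$. There are functions $\phi_1,\dots,\phi_M\colon\{0,1\}^n\to\{0,1\}$, each depending on at most three bits, such that
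\begin{enumerate}
\item[(i)] $\sum_j\phi_j(\xi)\ge M/16$ for every $\xi\in\{0,1\}^n$;
\item[(ii)] any collection of at most $n/4000$ of them has a common zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $M$ independent clauses, each the disjunction of three independent uniform literals. Let $\phi_j(\xi)=1$ when $\xi$ violates clause $j$. For fixed $\xi$ this has probability $1/8$. By Hoeffding's inequality, (i) fails with probability at most $2^ne^{-M/128}\le1/4$.

The probability that, for some $1\le v\le n/4000$, some $v$ clauses involve at most $v$ variables is at most
\[
\sum_v\binom Mv\binom nv\Big(\frac vn\Big)^{3v}\le\sum_v\Big(\frac{128e^2v}{n}\Big)^v\le\sum_{v\ge1}4^{-v}=\frac13 .
\]
Choose a formula for which neither event occurs. By Hall's theorem, any collection of at most $n/4000$ clauses can be matched to distinct variables occurring in them. Setting each matched variable to satisfy its clause proves (ii).
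\end{proof}

In the construction below, $k-1$ latent variables select one of $J$ copies of the formula, together with an assignment. The remaining variable is an amplitude that is visible only at the violated clauses of that copy.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: parameters.} For a small absolute constant $c_1$, put
\[
J=\Big\lfloor\frac{K}{2\cdot129^2}\Big\rfloor,\quad r=\lfloor c_1\Lambda\rfloor,\quad q=J2^r,\quad n=(k-1)r,\quad M=128n,\quad N=640\,kJMq^6 .
\]
Then $\log N\le C(r+\log K)$. Choose first $c_1$ small, and then the constant in the hypotheses large. We obtain $\Lambda\ge C_1\log N$, $r\ge5$, $J\ge1$, $k\le K/2$ and $Jn/4000\ge cKk\Lambda$. Let $\phi_1,\dots,\phi_M$ be as in Lemma~\ref{lem:sat}.

\smallskip
\emph{Step 2: a trigonometric model.} Write $[J]=\{1,\dots,J\}$, and identify $\{0,\dots,q-1\}$ with $[J]\times\{0,1\}^r$. A tuple $\nu\in\{0,\dots,q-1\}^{k-1}$ then determines a block $a(\nu)\in[J]$, the first component of $\nu_1$. It also determines an assignment $\xi(\nu)\in\{0,1\}^n$, the concatenation of all the second components. Every pair $(a,\xi)$ occurs.

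The Fej\'er kernel
\[
\kappa(u)=\frac1{q^2}\Big|\sum_{l=0}^{q-1}e^{2\pi ilu}\Big|^2
\]
is nonnegative and satisfies $\sum_{l=0}^{q-1}\kappa(u-l/q)=1$. It equals $1$ on $\Z$ and vanishes on the rest of $q^{-1}\Z$. Its frequencies are less than $q$ in absolute value, and its Fourier coefficients have absolute sum $1$.

For $t\in[-1,1]^{k-1}$, let $\nu$ have independent coordinates with $\mathbb P_t(\nu_i=l)=\kappa(t_i-l/q)$. Define $f(t),P(t,s)\in\R^{J\times M}$, for $s\in[-1,1]$, by
\[
f_{a,j}(t)=\mathbb P_t\big(a(\nu)=a,\ \phi_j(\xi(\nu))=1\big),\qquad P(t,s)=\sin(\pi s/4)f(t).
\]
Let $\pi_*=\pi_*(t)=\max_a\mathbb P_t(a(\nu)=a)$. For a maximizing block $a$, Lemma~\ref{lem:sat}(i) gives $\sum_jf_{a,j}(t)\ge\pi_*M/16$. With the Cauchy--Schwarz inequality we get
\begin{equation}\label{eq:flat}
\pi_*\ge1/J,\qquad\|f(t)\|_\infty\le\pi_*,\qquad\|f(t)\|\ge\pi_*\sqrt M/16 .
\end{equation}

\smallskip
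\emph{Step 3: the network.} The event defining $f_{a,j}$ involves at most four coordinates of $\nu$. So $f_{a,j}$ is a sum of at most $q^4$ products of at most four shifted kernels. Expanding them gives a finite sum
\[
P_{a,j}(t,s)=\sum_\iota\gamma_\iota\,g_\iota(u_\iota),\qquad g_\iota(u)=\cos(8\pi qu+\vartheta_\iota),\qquad u_\iota=\frac{\langle\omega_\iota,t\rangle\pm s/8}{4q},
\]
where $\sum_\iota|\gamma_\iota|\le q^4$, $\omega_\iota\in\Z^{k-1}$ and $\|\omega_\iota\|_1\le4(q-1)$. Each linear form $u_\iota$ has $\ell^1$ norm at most $1$, and $\|g_\iota\|_{C^2}\le(8\pi q)^2\le N$.

Replace each $g_\iota$ by $\tilde g_\iota$ from Lemma~\ref{lem:interp}, and call the result $\tilde P$. With Lipschitz constants taken with respect to the Euclidean norm of $(t,s)$,
\begin{equation}\label{eq:lip}
\Lip(\tilde P_{a,j}-P_{a,j})\le\frac{q^4}N\le\delta:=\frac1{640J^2},\qquad\Lip(\tilde P_{a,j})\le26q^5 .
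\end{equation}
If $t=\nu/q$ and $s\in\{0,1\}$, then $u_\iota\in(32q^2)^{-1}\Z\subset N^{-1}\Z$. Hence $\tilde P=P$ at these points.

Let $\tilde g_0$ be the $\sigma$-sum that Lemma~\ref{lem:interp} gives for $g_0(u)=u$. It satisfies $|\tilde g_0(u)-\tilde g_0(u')|\ge|u-u'|/2$. Put $\Gamma=52q^5\sqrt{JM}$ and
\[
H(t,s)=\big(\Gamma\tilde g_0(t_1),\dots,\Gamma\tilde g_0(t_{k-1}),\ \tilde P(t,s)\big),\qquad G=\tau F^*H .
\]
Since $(k-1)\Gamma+JMq^4\le N$, Lemma~\ref{lem:net} gives $G\in\GG$.

\smallskip
\emph{Step 4: coherence.} Let $h=H(t,s)-H(t',s')$. Its last $JM$ coordinates equal $v+w$, where
\[
v=\tilde P(t,s)-\tilde P(t,s'),\qquad w=\tilde P(t,s')-\tilde P(t',s').
\]
The first $k-1$ coordinates give $\|h\|\ge\Gamma\|t-t'\|/2$. By \eqref{eq:lip}, therefore, $\|w\|_\infty\le\|h\|/\sqrt{JM}$. It follows that $\|w\|\le\|h\|$ and $\|v\|\le2\|h\|$.

Let $\rho=|\sin(\pi s/4)-\sin(\pi s'/4)|$, so that $\rho\ge|s-s'|/2$. By \eqref{eq:lip}, $v$ differs from $\pm\rho f(t)$ by at most $2\delta\rho$ in each coordinate. Then \eqref{eq:flat} gives
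\[
\|v\|_\infty\le2\rho\pi_*,\qquad\|v\|\ge\rho\sqrt M\Big(\frac{\pi_*}{16}-2\delta\sqrt J\Big)\ge\frac{\rho\pi_*\sqrt M}{32}.
\]
Thus $\|v\|_\infty\le64\|v\|/\sqrt M$, and $\|v+w\|_\infty\le129\|h\|/\sqrt M$. Since $FG=\tau H$ and every local coherence is at most $1$,
\[
\|\alpha\|^2\le k-1+129^2J\le K .
\]

\smallskip
\emph{Step 5: two signals with the same samples.} Let $|\Omega|\le Jn/4000$. Some block $a$ contains at most $n/4000$ indices $(a,j)$ of $\Omega$. By Lemma~\ref{lem:sat}(ii), the corresponding $\phi_j$ have a common zero $\xi$. Choose $\nu$ with $a(\nu)=a$ and $\xi(\nu)=\xi$, and set
\[
x=G(\nu/q,1),\qquad x'=G(\nu/q,0).
\]
At $t=\nu/q$, the law $\mathbb P_t$ is the point mass at $\nu$, and $\tilde P=P$ for $s\in\{0,1\}$. So $F(x-x')$ equals $\tau/\sqrt2$ on $\{(a,j):\phi_j(\xi)=1\}$ and vanishes elsewhere. This set avoids $\Omega$ and has at least $M/16=8n\ge40$ elements. Hence $\|x-x'\|\ge\sqrt{20}\,\tau\ge4\tau$.
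\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Let $r=\lfloor c_1\Lambda\rfloor$, $q=2^r$ and $M=4q$, with $c_1$ small. Take distinct rows $v_{-q},\dots,v_{q+1}\in\{\pm1\}^M$ of a Hadamard matrix. Fix a smooth $\chi$, supported in $(-1,1)$, with $\sum_{i\in\Z}\chi(u-i)=1$. For $t\in[-1,1]$, put
\[
f(t)=\sum_{|i|\le q}\chi(qt-i)\big[v_i+(qt-i)(v_{i+1}-v_i)\big].
\]
Then $f(i/q)=v_i$, and each coordinate of $f$ has $C^2$ norm at most $Cq^2$.

A difference $h=f(t)-f(t')$ is a combination of at most six rows, so $\|h\|_\infty\le\sqrt{6/M}\,\|h\|$. The vector $w=M^{-1}\sum_i i\,v_i$ satisfies $\|w\|\le2q$ and $\langle w,f(t)\rangle=qt$. Hence $\|h\|\ge|t-t'|/2$.

Let $N=C_2kq^2$, with $C_2$ a large integer. For $c_1$ small and $\Lambda\ge C\log(2k)$, we have $\Lambda\ge C_1\log N$ and $r\ge\max(1,c\Lambda)$. Apply Lemma~\ref{lem:interp} to each coordinate of $f$ to get $\tilde f$. Then $\tilde f(i/q)=v_i$, and $\tilde h=\tilde f(t)-\tilde f(t')$ satisfies
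\[
\|\tilde h-h\|_\infty\le\frac{2\|h\|}N\le\frac{\|h\|}{2\sqrt M}.
\]
Therefore $\|\tilde h\|\ge\|h\|/2$ and $\|\tilde h\|_\infty\le6\|\tilde h\|/\sqrt M$. By Lemma~\ref{lem:net},
\[
G(z)=\tau F^*\big(\tilde f(z_1),\dots,\tilde f(z_k)\big)
\]
belongs to $\GG$, and the last estimate gives $\|\alpha\|^2\le36k$.

Let $\mathcal X=G(\{0,1/q,\dots,1-1/q\}^k)$. It has $2^{rk}$ points, at mutual distances at least $\tau\sqrt{2M}>2\tau$. On $\mathcal X$, each entry of $Fx$ takes at most two values. A deterministic algorithm thus has at most $2^m$ possible outputs, and each is within $\tau$ of at most one point of $\mathcal X$. Its success probability is at most $2^{m-rk}$. For a randomized algorithm, condition on its internal randomness.
\end{proof}

\subsection{Recovery bounds}
We use two classical results. For a family $\mathcal A$ of subsets of $\N$, let $\Pi_{\mathcal A}(s)$ be the largest number of subsets that $\mathcal A$ cuts out of $s$ points.

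\begin{lemma}[Relative deviations, {\cite[Theorem 5.1]{BBL}}]\label{lem:vc}
Let $\hat p$ be the empirical distribution of $m$ independent samples from $p$, and let $\mathcal L=\log(4\Pi_{\mathcal A}(2m)/\varepsilon)$. With probability at least $1-\varepsilon$, every $A\in\mathcal A$ satisfies
\[
p(A)-\hat p(A)\le2\sqrt{p(A)\mathcal L/m}.
\]
\end{lemma}

\begin{lemma}[Warren's bound, {\cite[Theorem 8.3]{AB}}]\label{lem:warren}
If $Q_1,\dots,Q_s$ are real polynomials of degree at most $n$ in $v\le s$ variables, where $n\ge1$, then the vector $(\mathbf 1[Q_i>0])_{i\le s}$ takes at most $2(2esn/v)^v$ values.
\end{lemma}

The double logarithm arises because accuracy $\tau$ needs degree about $\log(1/\tau)$, while $\mathcal L$ depends only on the logarithm of the degree.

\begin{lemma}\label{lem:poly}
Let $G\in\GG$, $K\ge1$ and $\tau'=\tau/(60\sqrt K)$. There are integers $N_0,n\ge1$ with
\[
\log N_0+k\log n\le Ck(\Lambda+\log K)
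\]
and a partition of $[-1,1]^k$ into $N_0$ cubes, on each of which every $y_l^{(d)}$ is within $\tau'$ of a real polynomial of degree at most $n$.
\end{lemma}

\begin{proof}
For ReLU, each $y_l^{(d)}$ is $B^d$-Lipschitz in the sup norm. Use constants on $N_0=\lceil B^d/\tau'\rceil^k$ equal cubes, and take $n=1$.

If $\sigma$ is smooth, it is holomorphic near the strip $|\operatorname{Im}u|\le1$, and $|\sigma'|\le C_3$ on this strip for some $C_3\ge1$. For GeLU this follows from $|\Phi'(x+iy)|=\Phi'(x)e^{y^2/2}$. For SiLU it follows from $|1+e^{\pm u}|\ge\max(1,|e^{\pm u}|)$, which holds because $\operatorname{Re}e^{\pm u}>0$.

Put $R=(C_3B)^d$ and fix $z_0\in[-1,1]^k$. By \eqref{eq:id}, $\|y^{(i)}(z_0)\|_\infty\le B^i$. Consider the complex polydisc $\|z-z_0\|_\infty<1/R$. By induction on $i$, the series defining the preactivations of layer $i$ converge uniformly there and stay within $1$ of their real values at $z_0$. Hence the neurons of layer $i$ are holomorphic, and
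\[
\|y^{(i)}(z)-y^{(i)}(z_0)\|_\infty\le(C_3B)^i/R\le1 .
\]

For $\|z-z_0\|_\infty\le1/(2R)$, apply Cauchy's estimate to $\zeta\mapsto y_l^{(d)}(z_0+\zeta(z-z_0))-y_l^{(d)}(z_0)$ on $|\zeta|<2$. The homogeneous Taylor term of degree $j\ge1$ has modulus at most $2^{-j}$. So the Taylor polynomial of degree $n=\lceil\log_2(1/\tau')\rceil$ has error at most $\tau'$. Use these polynomials at the centers of $N_0=\lceil2R\rceil^k$ equal cubes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\tilde G$ be obtained from $G$ by replacing each $y_l^{(d)}$ by its approximation from Lemma~\ref{lem:poly}. On each cube, $(F\tilde G)_j$ is a uniformly convergent sum of polynomials of degree at most $n$, and hence is such a polynomial, with complex coefficients. Put $E_j=\sum_l|(Fw_l)_j|$. Then $\|E\|\le1$ by Minkowski's inequality, and
\begin{equation}\label{eq:env}
|(FG(z)-F\tilde G(z))_j|\le\tau'E_j .
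\end{equation}
Let $\mathcal I=\{j:p_j>0,\ E_j^2\le8Kp_j\}$. Its complement has probability at most $1/(8K)$.

Let $\mathcal A$ consist of the sets
\[
A_{z,z',v}=\big\{j\in\mathcal I:|(F\tilde G(z)-F\tilde G(z'))_j|^2>vp_j\big\},\qquad z,z'\in[-1,1]^k,\quad v\ge0 .
\]
On each pair of cubes, membership of $j$ is decided by a real polynomial of degree at most $2n$ in $2k+1$ variables. Lemma~\ref{lem:warren} gives
\[
\Pi_{\mathcal A}(2m)\le2N_0^2\Big(\frac{8emn}{2k+1}\Big)^{2k+1}.
\]
Since $\Lambda>1$ and $m\ge Kk$, we get
\[
\mathcal L\le Ck(\Lambda+\log K)+3k\log\frac m{Kk}+\log\frac1\varepsilon .
\]
As $3\log x\le x/128+C$, condition \eqref{eq:m} implies $\mathcal L\le m/(64K)$. By Lemma~\ref{lem:vc} and $2\sqrt{ab}\le a/8+8b$, with probability at least $1-\varepsilon$ we have
\begin{equation}\label{eq:sets}
\hat p(A)\ge\frac78\,p(A)-\frac1{8K}\qquad\text{for all }A\in\mathcal A .
\end{equation}

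Assume \eqref{eq:sets}. Let $h=G(z)-G(z')$ with $\|h\|\ge\tau$, and let $\tilde h=\tilde G(z)-\tilde G(z')$. Define $g$ and $\tilde g$ to be zero outside $\mathcal I$, and for $j\in\mathcal I$ put
\[
g(j)=\frac{|(Fh)_j|}{\sqrt{p_j}\,\|h\|},\qquad\tilde g(j)=\min\Big\{\frac{|(F\tilde h)_j|}{\sqrt{p_j}\,\|h\|},\ \sqrt K\Big\}.
\]
Admissibility gives $g\le\sqrt K$ and $\|g\|_{L^2(p)}^2\ge1-Kp(\N\setminus\mathcal I)\ge7/8$. By \eqref{eq:env},
\[
|g-\tilde g|\le2\tau'\sqrt{8K}/\tau\le1/10 .
\]
For $0\le v<K$, the level set $\{\tilde g^2>v\}$ equals $A_{z,z',v\|h\|^2}$. Integrating \eqref{eq:sets} over these levels gives
\[
\|\tilde g\|_{L^2(\hat p)}^2\ge\frac78\|\tilde g\|_{L^2(p)}^2-\frac18\ge\frac78\Big(\sqrt{\frac78}-\frac1{10}\Big)^2-\frac18>\Big(\frac35\Big)^2 .
\]
Hence $\|SDFh\|/(\sqrt m\,\|h\|)\ge\|g\|_{L^2(\hat p)}\ge1/2$, which is \eqref{eq:rip}.

Finally, take $h=\hat x-\bar x$. The choice of $\hat x$ gives
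\[
\|SDFh\|\le2\|SDF\bar x-b\|+\hat\varepsilon\le2\|SDFx^\perp\|+2\|\eta\|+\hat\varepsilon .
\]
By \eqref{eq:rip}, $\|h\|\le\tau+2\|SDFh\|/\sqrt m$. The triangle inequality yields \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Constant generators need no samples. For the others, apply Theorem~\ref{thm:upper} with $p=p^*$ and $\varepsilon=1/2$, and fix a sample for which \eqref{eq:rip} holds. A decoder that returns any point of $R(G)$ consistent with the data has error at most $\tau$. So $e_m\le\tau$ whenever $m\ge CKk(\Lambda+\log K)$. By Theorem~\ref{thm:lower}, $e_m\ge2\tau$ whenever $m\le cKk\Lambda$ and $\Lambda\ge C\log K$. This proves the first claim.

For the bounds on $e_m$, apply the same two facts with $\tau$ defined by $\Lambda-d\log B=cm/(Kk)$ and by $\Lambda-d\log B=Cm/(Kk)$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bal}]
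The generator $F^*\hat IFG$ belongs to $\GG$ and has the same samples as $G$. For $h\in\TT$ we have $\|\hat IFh\|\ge\sqrt{1-\theta^2}\,\|h\|$, so $p$ is $K$-admissible for this generator. Apply \eqref{eq:rip} to it with accuracy $\tau\sqrt{1-\theta^2}\ge\tau/\sqrt K$. This increases $\Lambda$ by at most $\frac12\log K$, which the constant in \eqref{eq:m} absorbs. We obtain
\[
\|h\|\le\tau+\frac{2\|SDFh\|}{\sqrt{(1-\theta^2)m}}\qquad\text{for all }h\in\TT,
\]
and conclude as in the proof of \eqref{eq:rec}.

For the converse, let $G$ be the generator of Theorem~\ref{thm:lower}, with its distribution $p^*$. Define
\[
(FG_\theta)_{2j-1}=\sqrt{1-\theta^2}\,(FG)_j,\qquad(FG_\theta)_{2j}=\theta\,(FG)_j,\qquad p_{2j-1}=p_j^*,\qquad p_{2j}=0 .
\]
The map $G_\theta$ is $G$ followed by a linear isometry, so it belongs to $\GG$. The distribution $p$ is $(\mu,\theta)$-balanced for it, because $(1-\theta^2)\alpha_j^2\le\mu^2p_j^*$. Given $\Omega$, apply Theorem~\ref{thm:lower} to $\{\lceil j/2\rceil:j\in\Omega\}$.
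\end{proof}

\section{Conclusions}\label{sec:conc}
For norm-bounded GeLU and SiLU generators of arbitrary width, uniform recovery from nonadaptive samples costs order $Kk(d\log B+\log\log(1/\tau))$ in the worst case, in the regime of Corollary~\ref{cor:sharp}. The scheme of \cite{APS} achieves this rate. Over this class, no other choice of sampling set or decoder improves it by more than a constant factor, and the additive error cannot be removed.

Three questions are not settled here. We have not determined the cost of exact recovery for smooth networks of prescribed width. Our adaptive lower bound lacks the factor $K$, so the gain from adaptivity is only bounded, not identified. Finally, the two bounds are shown to match only when $K\ge Ck$ and $\Lambda\ge C\log K$, which leaves out very coherent generators with small weights at moderate accuracy.

\end{document}
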